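# An Elementary Consistency Proof for Parameter Estimation Using Linear Response Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the consistency theorem of Harlim, Li and Zhang: for an ergodic linear diffusion, matching the mean response operator and its slope at time zero recovers the drift and diffusion matrices exactly. The proof combines two independent copies of the process and then takes two moments of a single increment. It does not use the solution formula, a stability analysis, Itô's formula or the Fokker–Planck equation, and it allows degenerate noise. We also show that their non-identifiability result for a turbulence model, originally proved by induction, follows from the substitution $x\mapsto -x$.

**Keywords:** Parameter estimation · Linear response · Ornstein–Uhlenbeck process

## 1 Introduction

The equilibrium distribution of a stochastic model seldom determines all of its parameters. Harlim, Li and Zhang [3] therefore proposed to fit finitely many values and derivatives of a linear response operator, which they called the *essential statistics*. A numerical scheme was developed in [12], and model error was treated in [11]. The basic guarantee for the method is Theorem 1 of [3]: for an ergodic system $dx=Cx\,dt+D\,dW_t$, the first two essential statistics recover $C$ and $DD^\top$.

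The proof in [3] is a short comparison based on three facts, which are stated there without derivation:

1. The invariant measure is Gaussian, with a positive definite covariance $S$.
2. The response operators of the true and fitted models are given by matrix exponentials.
3. Both covariances solve Lyapunov equations.

The usual derivation of these facts solves the equation by variation of constants and deduces from ergodicity that $C$ is stable. It then passes to the long-time limit in a stochastic integral and evaluates the limiting covariance. See [7], and [10] for the description of all invariant measures.

The closest other work concerns linear inverse modeling [8], where one fits the correlation function $R$ instead of the response operator. Lien, Kuo and Ando [5, Theorems 2.4 and 3.1] derive the Lyapunov equation and the identity $R'(0)=CR(0)$ from the Fokker–Planck operator. Lien and Ando [4, Section 3.4] point out that the fitted diffusion matrix depends only on $R'(0)$. Thus the identities (7) and (8) below are known. To turn them into a statement about response operators, one still needs the first fact above.

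Our proof differs from these in that neither the equation nor its Fokker–Planck equation is solved or analyzed. The first fact follows from uniqueness of the invariant measure, because a normalized combination of two independent stationary solutions is again one. The functional equation that results is the classical one behind the Herschel–Maxwell and Pólya characterizations of the normal law [1, 9], and we solve it in the text. The other two facts are replaced by one increment of the process. Its correlation with the initial state gives $C$, and its mean square gives $DD^\top$, as in the classical mean-square displacement argument. The gain is in the amount of mathematics that a complete proof requires. Beyond existence and uniqueness of solutions, we use only characteristic functions, elementary $L^2$ estimates and the definition of a Wiener process.

Section 2 recalls the response operator and the fitting equations. Section 3 proves the theorem. Section 4 gives a short proof of Proposition 1 of [3], which has the longest proof in that paper. Section 5 closes with a discussion.

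## 2 A Brief Review of the Response Statistics

Consider an Itô diffusion in $\mathbb R^n$,

$$dx=a(x,\theta)\,dt+b(x,\theta)\,dW_t. \tag{1}$$

As in [3], the standing assumption is that (1) is ergodic with an equilibrium density $p_{eq}$. The only consequence of ergodicity that we use is that $p_{eq}(x)\,dx$ is the unique invariant probability measure. This also holds if ergodicity is defined by convergence of the laws, or of the time averages, from every initial point: integrate that convergence against any invariant probability measure. A *stationary solution* is one whose initial value has an invariant law and is independent of the driving Wiener process.

The fluctuation-dissipation theory describes the first-order effect of a small forcing on the mean of an observable $A$ through an equilibrium correlation, the linear response operator (see [2] for a rigorous treatment). For constant forcing, this operator is

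$$k_A(t)=\mathbb E\big[A(x(t))\,B(x(0))^\top\big],\qquad B=-\frac{\nabla p_{eq}}{p_{eq}}, \tag{2}$$

where $x$ is a stationary solution of (1). We take (2) as the definition.

Let $\tilde x$ be a stationary solution of a surrogate model with parameters $\tilde\theta$. The quantity fitted in [3] is

$$\hat k_A(t,\tilde\theta)=\mathbb E\big[A(\tilde x(t))\,B(\tilde x(0))^\top\big], \tag{3}$$

in which $B$ is still computed from the *true* density. The method of order $m$ solves

$$\hat k_A^{(i)}(0,\tilde\theta)=M_i:=k_A^{(i)}(0),\qquad i=0,\dots,2m-1, \tag{4}$$

for $\tilde\theta$. All derivatives at zero are right derivatives.

## 3 The estimation problem for linear dynamics

We now prove Theorem 1 of [3]. No condition is placed on the rank of $D$.

**Theorem 1.** *Let $C\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{n\times d}$ be such that*

$$dx=Cx\,dt+D\,dW_t \tag{5}$$

*is ergodic with an equilibrium density. Take $A(x)=x$ and constant forcing. Let $\tilde x$ be any stationary solution of $d\tilde x=\tilde C\tilde x\,dt+\tilde D\,d\tilde W_t$ for which the expectation (3) exists. Then (4) holds with $m=1$ if and only if $\tilde C=C$ and $\tilde D\tilde D^\top=DD^\top$.*

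*Proof.* **Step 1: two copies.** Let $x$ and $y$ be independent stationary solutions of (5), driven by $W$ and $V$. If $\alpha^2+\beta^2=1$, then $\alpha x+\beta y$ solves (5) with the Wiener process $\alpha W+\beta V$, and its law is constant in time. By uniqueness, $\alpha x(0)+\beta y(0)$ has the law of $x(0)$.

Fix $\xi\in\mathbb R^n$ and put $\psi(s)=\mathbb E\exp\big(i\sqrt s\,\xi^\top x(0)\big)$ for $s\ge0$. The choice $(\alpha,\beta)=(-1,0)$ shows that $x(0)$ is symmetric, so $\psi$ is real. The choice $(\alpha,\beta)=(\sqrt s,\sqrt u)/\sqrt{s+u}$ gives

$$\psi(s+u)=\psi(s)\psi(u).$$

Since $\psi$ is continuous and bounded with $\psi(0)=1$, we get $\psi(s)=e^{-cs}$ for some $c\ge0$. Hence every $\xi^\top x(0)$ is a centered Gaussian, that is, $x(0)\sim\mathcal N(0,S)$ for some $S$. A law with a density is not carried by a hyperplane, so $S$ is positive definite and $B(x)=S^{-1}x$.

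**Step 2: one increment.** Define $R(t)=\mathbb E[x(t)x(0)^\top]$ and $\tilde R(t)=\mathbb E[\tilde x(t)\tilde x(0)^\top]$. By Step 1, $k_A=RS^{-1}$ and $\hat k_A=\tilde RS^{-1}$. The existence of (3) at $t=0$ means that $\mathbb E|\tilde x(0)|^2<\infty$, so $\tilde R$ is bounded. Consider the increment

$$\tilde x(t)-\tilde x(0)=\tilde C\int_0^t\tilde x(s)\,ds+\tilde D\tilde W_t. \tag{6}$$

Multiply (6) by $\tilde x(0)^\top$, which is independent of $\tilde W_t$, and take expectations. This gives $\tilde R(t)-\tilde R(0)=\tilde C\int_0^t\tilde R(s)\,ds$. Hence $\tilde R$ is continuous and

$$\tilde R'(0)=\tilde C\tilde R(0). \tag{7}$$

Next multiply (6) by its own transpose and take expectations. By stationarity the integral has $L^2$ norm $O(t)$, while the noise has $L^2$ norm $O(t^{1/2})$. Therefore

$$2\tilde R(0)-\tilde R(t)-\tilde R(t)^\top=t\,\tilde D\tilde D^\top+O(t^{3/2}).$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

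$$\tilde D\tilde D^\top=-\tilde R'(0)-\tilde R'(0)^\top. \tag{8}$$

The same computation applies to $x$, so (7) and (8) also hold without tildes.

**Step 3: matching.** For $m=1$, equations (4) say that $\tilde R(0)=R(0)=S$ and $\tilde R'(0)=R'(0)$. Then (7) gives $\tilde C=C$, and (8) gives $\tilde D\tilde D^\top=DD^\top$. Conversely, if these two equalities hold, then $\tilde D\tilde W$ and $DW$ have the same law, so the two models have the same transition probabilities. By uniqueness they have the same invariant law, and hence $\hat k_A=k_A$. ∎

The proof also gives the estimates explicitly:

$$C=M_1,\qquad DD^\top=-M_1S-SM_1^\top.$$

By (8), the equation with $i=1$ alone determines the diffusion matrix. The equation with $i=0$ is needed only for the drift. Substituting (7) into (8) yields the Lyapunov equation, which is here a by-product rather than an input.

Every surrogate allowed in [3] is covered. Indeed, Step 1 shows that an ergodic linear surrogate has a Gaussian invariant law, so that (3) exists. The proof itself uses only stationarity and finite second moments of the surrogate.

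## 4 A nonlinear example

The second general statement in [3] concerns a simplified turbulence model of Majda [6],

$$dx=\big(N_q(x)+(L-\Lambda)x\big)\,dt+\sigma\Lambda^{1/2}\,dW_t,\qquad N_q(x)=(q_1x_2x_3,\ q_2x_1x_3,\ q_3x_1x_2)^\top. \tag{9}$$

Here $x\in\mathbb R^3$, $q_1+q_2+q_3=0$, $L$ is skew-symmetric, $\Lambda$ is symmetric positive definite, and $\sigma>0$. The coefficients $q_i$ are called $B_i$ in [3].

The drift is locally Lipschitz and has nonpositive inner product with $x$, so solutions are unique and global. The equilibrium law is $\mathcal N(0,\tfrac12\sigma^2I)$. Indeed, the damping and the noise together preserve this law, and the field $N_q(x)+Lx$ is divergence-free and tangent to spheres. For $A(x)=x$ and a surrogate of the form (9), we therefore have

$$\hat k_A(t)=2\sigma^{-2}\,\mathbb E[\tilde x(t)\tilde x(0)^\top].$$

Proposition 1 of [3] states that the derivatives of this function at zero do not identify $q$. Its proof rests on an induction over the coefficients of the iterated generator [3, Lemma 1]. A reflection gives the result directly, and at all times.

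**Proposition 1.** *For $A(x)=x$ and constant forcing, the function $\hat k_A(t)$, $t\ge0$, is unchanged when $\tilde q$ is replaced by $-\tilde q$. In particular, if $q\ne0$, then $(q,L,\Lambda,\sigma)$ and $(-q,L,\Lambda,\sigma)$ are distinct solutions of (4) for every $m$.*

*Proof.* Let $\tilde x$ be the stationary solution with coefficients $\tilde q$, and put $y=-\tilde x$. Since $-N_{\tilde q}(\tilde x)=N_{-\tilde q}(y)$, the process $y$ solves the same model with coefficients $-\tilde q$ and Wiener process $-\tilde W$. It starts from the same centered Gaussian law, and $y(t)y(0)^\top=\tilde x(t)\tilde x(0)^\top$. ∎

The condition $q\neq0$ is implicit in [3] and cannot be dropped, because $M_0,M_1,M_2$ determine each $q_i^2$ [3, Eq. (27)].

The same reflection also explains Lemma 1 of [3], although that lemma is no longer needed. Let $\mathcal L_q$ be the generator of (9), and let $(Jf)(x)=f(-x)$. The generator raises the degree of a polynomial by at most one, so

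$$\mathcal L_q^{\,j}x=\sum_{|\nu|\le j+1}P_\nu(q)\,x^\nu,$$

where $P_\nu$ is polynomial in $q$, $\sigma$ and the entries of $L-\Lambda$. The chain rule gives $J\mathcal L_q=\mathcal L_{-q}J$, and hence $P_\nu(-q)=(-1)^{|\nu|+1}P_\nu(q)$. For odd $|\nu|$, eliminating $q_3$ leaves an even polynomial in $(q_1,q_2)$. Such a polynomial depends only on $q_1^2$, $q_1q_2$ and $q_2^2$, which is the assertion of the lemma.

## 5 Concluding discussion

We have reduced the consistency theorem of [3] to two elementary observations. Linearity and uniqueness of the invariant measure force $B$ to be linear, so that fitting the mean response is the same as fitting the correlation function. The value and slope of that function at zero then determine the parameters through two moments of one increment.

As in [3], consistency here refers to exact statistics. The sampling error in $M_0$ and $M_1$, and the numerical solution of the fitting equations for nonlinear models [12], are separate questions that this argument does not address.
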